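# PULSED CODEWORDS GIVE NEURAL HARDNESS AT CRITICAL REACH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much machinery does it take to make shallow networks hard to learn on a curve of reach $\Theta(\sqrt n)$? Dewasurendra proved that some smooth closed curve in $[0,1]^n$ has this reach and forces $\tau^2\exp(\Omega(n))$ statistical queries of tolerance $\tau$. That proof rounds a Gray-code polygon in exponential dimension, transfers its reach through a small-bias restricted isometry, and applies an almost pairwise independence bound.

We give a short proof of the full theorem, using a curve written in closed form. Two blocks of coordinates fade codewords in and out, half a step apart, while a circle keeps time. One chord inequality gives the reach. Since ReLU is positively homogeneous, a network can output a parity multiplied by the fading amplitude at every point of the curve. The query bound then follows from Bessel's inequality, with no exceptional set to control. The code needs only constant rate and constant relative distance, and we include its one-paragraph construction.

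## 1 INTRODUCTION

The reach of a manifold limits both how sharply it bends and how closely it returns to itself. Kiani et al. (2024) asked how much reach a manifold in $[0,1]^n$ needs before neural networks become learnable on it. They proved hardness at reach $O(n^\alpha)$ for $\alpha<1/2$ and learnability at reach $\omega(\sqrt n)$. Dewasurendra (n.d.) showed that hardness persists at the remaining order $\Theta(\sqrt n)$. We reprove that theorem.

The problem is to join exponentially many Boolean inputs into one smooth curve without spoiling their separation or their labels. Both earlier constructions move directly from one input to the next. They use a Gray order so that most moves leave the labeled coordinates alone, and they bound the effect of the other moves.

We let each input shrink to zero before the next one appears. Take a periodic bump $\beta\ge0$ that is flat at the integers, and codewords $w_k$ with entries $\pm1$. The pulse train

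$$u(t)=\beta(t)\,w_{\lfloor t\rfloor}$$

is smooth whatever the order of the codewords. It carries little information near integer times, but there the shifted train $u(t+\frac12)$ is large. Together, the two trains separate times that are at least one unit apart. A circle separates closer times.

Fading also suits the labels. A ReLU network without biases commutes with multiplication by $\beta(t)$. If it computes a parity on the codewords, then it computes $\beta(t)$ times that parity on $u(t)$. Only the sign of the label depends on the target, so the classical argument for parities applies directly.

**Contributions.**

1. We obtain reach $\Theta(\sqrt n)$ from the minimum distance of a code, by a chord estimate with two cases.
2. We lift Boolean networks to the curve by an exact identity.
3. We deduce all four parts of Dewasurendra's main theorem, and also its cryptographic corollary.

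## 2 Related work

**Learning under the manifold hypothesis.** The only earlier proof of Theorem 1 that we know is that of Dewasurendra (n.d.). We keep its idea of using a systematic code, whose redundant coordinates supply distance while its message coordinates feed the network. We also follow it in using Federer's formula and a triangular wave for parity. The plan of placing parities along an exponentially long curve comes from Kiani et al. (2024). Cutting off local coordinates by bumps and storing them in separate blocks is familiar from the textbook embedding of compact manifolds (Hirsch, 1976, Chapter 1). Table 1 lists the steps that we replace.

Table 1: The two proofs of Theorem 1.

| Step | Dewasurendra (n.d.) | This paper |
|---|---|---|
| Curve | Gray polygon in $\mathbb R^{2^m}$, corner rounding, linear map | formula (3) |
| Code | small-bias set, restricted isometry | minimum distance |
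| Reach from below | compactness of local templates, reach transfer | one chord inequality |
| Reach from above | retraction and homology | a longest chord |
| Labels | Gray blocks, count of bad pieces | exact identity (6) |
| Query bound | almost pairwise independence, reduction to distinguishing | Bessel's inequality |

**Hardness of shallow networks.** The statistical query model and the hardness of parity in it are due to Kearns (1998) and Blum et al. (1994). Section 6 is their argument in the short orthogonality form found, for example, in Szörényi (2009). Daniely & Vardi (2021) and Chen et al. (2022) lift Boolean problems to Gaussian inputs so that the new label can be simulated from the old one, at the cost of extra layers. Our lift serves the same purpose. Because we may choose the input law, the standard device of storing biases in an extra coordinate achieves this with no extra layer.

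## 3 Setting and Main Results

The reach of a compact set $M\subset\mathbb R^n$ is the supremum of those $r$ for which all points within distance less than $r$ of $M$ have a single nearest point in $M$. We use one result from geometry. If $M$ is a compact smooth submanifold without boundary, then

$$\operatorname{reach}(M)=\inf_{p\ne q\in M}\frac{\|q-p\|^2}{2\operatorname{dist}(q-p,T_pM)},\tag{1}$$

where a zero denominator gives $+\infty$ (Federer, 1959, Theorem 4.18). Norms of vectors are Euclidean, and $a_+=\max(a,0)$.

A statistical query (SQ) is a measurable function $\phi(x,y)$ with values in $[-1,1]$. For a target $h$ and input law $\mathcal D$, an answer is *valid* if it lies within $\tau$ of $\mathbb E_{X\sim\mathcal D}\,\phi(X,h(X))$. A learner may be adaptive and randomized, and it must work with every oracle that gives valid answers. It may return any measurable $\widehat h$, whose squared error is $\mathbb E(\widehat h(X)-h(X))^2$.

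**Theorem 1** (Hardness at critical reach; Dewasurendra)**.** *There are universal constants $c,C>0$ with the following property. For all large $n$ there exist a connected closed embedded $C^\infty$ curve $M_n\subset[0,1]^n$, a law $\mathcal D_n$ on it, and a class $\mathcal H_n$ of one-hidden-layer ReLU networks for which:*

1. *$c\sqrt n\le\operatorname{reach}(M_n)\le\sqrt n/2$.*
2. *The law $\mathcal D_n$ has full support and has density in $[c,C]$ with respect to normalized arclength. A sample can be produced to $b$ bits in time polynomial in $n+b$.*
3. *Each network in $\mathcal H_n$ has width at most $n$, has weights and biases of magnitude at most $n$, and maps $M_n$ into $[-1,1]$.*
4. *Let $0<\tau\le1$. If an SQ learner with tolerance $\tau$ and noise-free labels attains squared error at most $1/16$ with probability at least $2/3$ on each target in $\mathcal H_n$, then it needs at least $\frac12\tau^2\,2^{n/40}$ queries.*

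This is the original statement, with the explicit values $\rho=(\ln2)/40$ and $\tau_0=1$ for its remaining constants.

**Corollary 2** (Conditional computational hardness; Dewasurendra)**.** *Suppose that Learning with Rounding (LWR) with polynomial modulus has no polynomial-time algorithm. Then, for some constant $\epsilon>0$, polynomial-size one-hidden-layer ReLU networks cannot be learned under $\mathcal D_n$ to squared error $\epsilon$ in polynomial time. This holds even if the learner may return any efficiently evaluable randomized hypothesis.*

## 4 A PULSED CURVE

### 4.1 THE CODE AND THE CURVE

We need the following classical code. Appendix A proves its properties.

**Lemma 3** (Justesen, 1972)**.** *Let $m=\ell2^{\ell-1}$ for an integer $\ell\ge5$. There is a map $\operatorname{Enc}:\{\pm1\}^m\to\{\pm1\}^{4m}$, computable in time polynomial in $m$, under which distinct messages have images that differ in at least $m/20$ positions.*

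Choose the largest such $m$ with $13m\le n$. Successive values of $\ell2^{\ell-1}$ have ratio at most $3$, so $m\ge n/40$. Put $K=2^m$. For $k\in\mathbb Z$, let $z_k\in\{\pm1\}^m$ be the binary expansion of $k\bmod K$, written in signs, and set

$$w_k=\big(1,\;z_k,\;\operatorname{Enc}(z_k)\big)\in\{\pm1\}^{5m+1}.$$

Define the bump and the pulse train by

$$\beta(t)=2^{-\cot^2(\pi t)}\quad(\beta=0\text{ on }\mathbb Z),\qquad u(t)=\beta(t)\,w_{\lfloor t\rfloor}.\tag{2}$$

The bump has period $1$ and values in $[0,1]$. It is at least $\frac12$ on $[\frac14,\frac34]$, and strictly greater in the interior. It equals $2\psi(\sin\pi t)$ for the standard flat function $\psi(s)=2^{-1/s^2}$, so it is smooth and vanishes to all orders at the integers. These are the only times at which $w_{\lfloor t\rfloor}$ changes. Hence $u$ is $C^\infty$, with $u^{(j)}(t)=\beta^{(j)}(t)w_{\lfloor t\rfloor}$.

Our curve is $M_n=\gamma(\mathbb R)$, where

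$$\gamma(t)=\tfrac12\mathbf 1_n+\tfrac12\Big(u(t),\;u(t+\tfrac12),\;\cos(\pi t)\mathbf 1_m,\;\sin(\pi t)\mathbf 1_m,\;0,\dots,0\Big).\tag{3}$$

The four blocks occupy $12m+2\le n$ coordinates. We call the cosine and sine blocks the *clock*. The map $\gamma$ is smooth, has period $K$, and takes values in $[0,1]^n$. With the universal constant $B=\max(\pi^2,\sup|\beta'|,\sup|\beta''|)$, we have

$$\sqrt m\le\|\gamma'(t)\|\le B\sqrt n,\qquad\|\gamma''(t)\|\le B\sqrt n.\tag{4}$$

The clock gives the lower bound, and the upper bounds hold coordinate by coordinate.

### 4.2 CHORDS AND REACH

**Lemma 4** (Chord inequality)**.** *If $\Delta=|s-t|\le K/2$, then*

$$\|\gamma(s)-\gamma(t)\|^2\ge\frac m{320}\min(1,\Delta^2).$$

*Proof.* If $\Delta\le1$, the clock alone contributes $m\sin^2(\pi\Delta/2)\ge m\Delta^2$.

If $\Delta>1$, choose $\sigma\in\{0,\frac12\}$ with $\beta(t+\sigma)\ge\frac12$. The integers $\lfloor s+\sigma\rfloor$ and $\lfloor t+\sigma\rfloor$ differ by at least $1$ and at most $K/2$, so they index distinct messages. Their codewords have opposite signs in at least $m/20$ positions. At each such position in the block $u(\cdot+\sigma)$, the points $\gamma(s)$ and $\gamma(t)$ differ by

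$$\tfrac12\big(\beta(s+\sigma)+\beta(t+\sigma)\big)\ge\tfrac14.$$

These positions contribute at least $m/320$. □

**Proposition 5** (Critical reach)**.** *The set $M_n$ is a connected closed embedded $C^\infty$ curve, and*

$$\frac{\sqrt n}{12800B}\le\operatorname{reach}(M_n)\le\frac{\sqrt n}2.$$

*Proof.* By Lemma 4 and (4), $\gamma$ is an injective immersion of the circle $\mathbb R/K\mathbb Z$, and therefore an embedding.

Write two distinct points as $p=\gamma(t)$ and $q=\gamma(s)$ with $\Delta=|s-t|\le K/2$. The distance from $q-p$ to $T_pM_n=\mathbb R\gamma'(t)$ is at most $\|q-p\|\le\sqrt n$. By Taylor's theorem, it is also at most

$$\|\gamma(s)-\gamma(t)-(s-t)\gamma'(t)\|\le\tfrac12B\sqrt n\,\Delta^2.$$

Thus the denominator in (1) is at most $B\sqrt n\min(1,\Delta^2)$. By Lemma 4, the quotient is at least $m/(320B\sqrt n)$. Since $m\ge n/40$, this proves the lower bound.

For the upper bound, take $p,q\in M_n$ as far apart as possible. Then $q-p$ is orthogonal to $T_pM_n$, so the quotient in (1) equals $\|q-p\|/2\le\sqrt n/2$. □

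## 5 Boolean networks lift exactly

Draw $J$ uniformly from $\{0,\dots,K-1\}$ and, independently, $U$ uniformly from $[0,1)$. Set

$$X=\gamma(J+U),\qquad Z=z_J,\qquad A=\beta(U),$$

and let $\mathcal D_n$ be the law of $X$. The message $Z$ is uniform on $\{\pm1\}^m$ and independent of the amplitude $A$. Since $A>\frac12$ with probability $\frac12$,

$$\mathbb EA^2>\tfrac18.\tag{5}$$

The density of $\mathcal D_n$ at $\gamma(t)$, with respect to normalized arclength, is the mean speed divided by $\|\gamma'(t)\|$. By (4) and $\sqrt{n/m}<7$, it lies in $[1/(7B),7B]$. In particular, the support is all of $M_n$. To sample, we draw $J$ and $b+O(\log n)$ bits of $U$, encode at most two messages, and evaluate (3). This takes time polynomial in $n+b$ (see Appendix B for the precision).

Number the coordinates of $x\in\mathbb R^n$ from zero, and write $y_i=2x_i-1$ and $y=(y_1,\dots,y_m)$. For a network

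$$f(z)=a_0+\sum_ja_j\big(\langle v_j,z\rangle+\theta_j\big)_+$$

on $\{\pm1\}^m$, define its *lift* by using $y_0$ in place of the constant $1$:

$$\widetilde f(x)=a_0(y_0)_++\sum_ja_j\big(\langle v_j,y\rangle+\theta_jy_0\big)_+.$$

This is a one-hidden-layer network in $x$ with one additional unit.

**Lemma 6** (Exact lift)**.** *For every $t$, we have $\widetilde f(\gamma(t))=\beta(t)f(z_{\lfloor t\rfloor})$. In particular,*

$$\widetilde f(X)=A\,f(Z).\tag{6}$$

*Proof.* At $x=\gamma(t)$ we have $(y_0,y)=\beta(t)\,(1,z_{\lfloor t\rfloor})$. The nonnegative factor $\beta(t)$ comes out of every ReLU. □

## 6 NOISE-FREE FULL-SQ HARDNESS

For $S\subseteq\{1,\dots,m\}$, let $\chi_S(z)=\prod_{i\in S}z_i$. The number of negative factors is $\nu=\sum_{i\in S}(1-z_i)/2$, and

$$\chi_S(z)=(-1)^\nu=1-2\nu_++4\sum_{j=1}^{m-1}(-1)^{j+1}(\nu-j)_+.$$

Indeed, the right side equals $1$ at $\nu=0$ and has slopes $-2,2,-2,\dots$ on the successive unit intervals of $[0,m]$. Let $h_S$ be the lift of this network. With $L=\sum_{i\in S}(x_0-x_i)$, it reads

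$$h_S(x)=(2x_0-1)_+-2L_++4\sum_{j=1}^{m-1}(-1)^{j+1}\big(L-j(2x_0-1)\big)_+.\tag{7}$$

Let $\mathcal H_n$ consist of these $K$ networks. Lemma 6 gives $h_S(X)=A\chi_S(Z)$. Because $Z$ is uniform, the random variables $\chi_S(Z)$ are orthonormal.

**Lemma 7** (One answer fits most targets)**.** *For each query $\phi$ there is a number $a_\phi$ that is a valid answer for all but at most $\tau^{-2}$ targets in $\mathcal H_n$.*

*Proof.* Put $\Phi_\pm=\frac12\big(\phi(X,A)\pm\phi(X,-A)\big)$ and $a_\phi=\mathbb E\Phi_+$. None of these depends on $S$, and

$$\phi(X,h_S(X))=\Phi_++\Phi_-\,\chi_S(Z).$$

By Bessel's inequality,

$$\sum_S\big(\mathbb E\phi(X,h_S(X))-a_\phi\big)^2=\sum_S\big(\mathbb E[\Phi_-\chi_S(Z)]\big)^2\le\mathbb E\Phi_-^2\le1.$$

At most $\tau^{-2}$ terms can exceed $\tau^2$. □

*Proof of Theorem 1.* Part 1 is Proposition 5, and part 2 was shown in Section 5. The network (7) has $m+1\le n$ units and integer parameters of magnitude at most $2m\le n$. By Lemma 6, $|h_S(\gamma(t))|=\beta(t)\le1$. This proves part 3.

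For part 4, independence and (5) give, for $S\ne S'$,

$$\mathbb E\big(h_S(X)-h_{S'}(X)\big)^2=2\,\mathbb EA^2>\tfrac14.$$

Distinct targets are therefore more than $\frac12$ apart in $L^2(\mathcal D_n)$. So no hypothesis has squared error at most $\frac1{16}$ for two of them.

Consider a learner that makes at most $Q$ queries. Let the oracle return $a_\phi$ whenever this is valid, and the exact expectation otherwise. Fix the learner's random coins. Form a reference run by answering every query $\phi$ with $a_\phi$, cutting the run off if it asks for more than $Q$ answers. This run does not depend on the target, and it returns at most one hypothesis.

By Lemma 7, the actual run equals the reference run for all but at most $Q/\tau^2$ targets. Among the targets for which the runs agree, the learner succeeds on at most one. Averaging over the coins gives

$$\tfrac23K\le Q/\tau^2+1.$$

Since $K\ge6$, we conclude that $Q\ge\frac12\tau^2K\ge\frac12\tau^2\,2^{n/40}$. □

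## 7 Conditional hardness beyond SQ

The corollary rests on the same external result as in Dewasurendra (n.d.), namely Corollary 4.3 of Chen et al. (2022). Under the LWR assumption, there is a constant $\epsilon_0>0$ such that no polynomial-time algorithm learns polynomial-size one-hidden-layer ReLU networks on the uniform Boolean cube to squared error $\epsilon_0$. Their model allows randomized predictors.

*Proof of Corollary 2.* For a cube of dimension $d$, take $n=40d$ and pad each input with independent uniform signs to length $m\ge d$. Given an example $(Z,f(Z))$, read off the index $J$ with $z_J=Z$, draw $U$, and form

$$\big(\gamma(J+U),\;\beta(U)f(Z)\big).$$

By Lemma 6, this is an example from $\mathcal D_n$ labeled by $\widetilde f$, and it can be computed to any polynomial precision.

Suppose that a learner for the curve returns $\widehat h$ with squared error at most $\epsilon$. On the Boolean input $z_k$, predict $\widehat h(\gamma(k+V))/\beta(V)$, with $V$ uniform on $[\frac14,\frac34]$. The density of $V$ is at most twice that of $U$, and $\beta(V)^{-2}\le4$. This predictor therefore has squared error at most $8\epsilon$. Taking $\epsilon=\epsilon_0/8$ proves the corollary. □

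## 8 Discussion and limitations

The query bound also holds when the input law is exactly normalized arclength. All entries of $w_k$ are signs, so

$$4\|\gamma'(t)\|^2=(5m+1)\big(\beta'(t)^2+\beta'(t+\tfrac12)^2\big)+\pi^2m,$$

which has period $\frac12$. Under arclength, $J$ is thus still uniform and independent of $U$, and $U\in(\frac14,\frac34)$ still has probability $\frac12$. Section 6 uses nothing else about the law.

Our curve differs from Dewasurendra's, so we do not reprove the properties of the Gray curve or the restricted isometry behind it. We have not optimized the constants, and the constant in the reach is small. Like its predecessors, the curve is exponentially long and is meant only as a worst-case example.

### Reproducibility statement

Apart from textbook facts, the only result used without proof in Theorem 1 is Federer's formula (1). Corollary 2 also uses the result of Chen et al. (2022) stated in Section 7. Equations (2), (3) and (7), together with the code in Appendix A, specify the construction completely.

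## REFERENCES

Avrim Blum, Merrick Furst, Jeffrey Jackson, Michael Kearns, Yishay Mansour, and Steven Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *Proceedings of the 26th ACM Symposium on Theory of Computing*, pp. 253–262, 1994.

Sitan Chen, Aravind Gollakota, Adam R. Klivans, and Raghu Meka. Hardness of noise-free learning for two-hidden-layer neural networks. In *Advances in Neural Information Processing Systems*, volume 35, 2022.

Amit Daniely and Gal Vardi. From local pseudorandom generators to hardness of learning. In *Proceedings of the 34th Conference on Learning Theory*, pp. 1358–1394, 2021.

Pahan Dewasurendra. Coded manifolds preserve neural hardness at critical reach. Manuscript, Johns Hopkins University, n.d.

Herbert Federer. Curvature measures. *Transactions of the American Mathematical Society*, 93(3):418–491, 1959.

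Morris W. Hirsch. *Differential Topology*. Springer, 1976.

Jørn Justesen. A class of constructive asymptotically good algebraic codes. *IEEE Transactions on Information Theory*, 18(5):652–656, 1972.

Michael Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6):983–1006, 1998.

Bobak T. Kiani, Jason Wang, and Melanie Weber. Hardness of learning neural networks under the manifold hypothesis. In *Advances in Neural Information Processing Systems*, volume 37, 2024. arXiv:2406.01461.

Balázs Szörényi. Characterizing statistical query learning: Simplified notions and proofs. In *Algorithmic Learning Theory*, pp. 186–200, 2009.

## A THE CODE

We prove Lemma 3 by Justesen's argument. Let $q=2^\ell$. Identify signs with bits, and identify $\mathbb F_q$ linearly with $\mathbb F_2^\ell$. Read a message of $m=\ell q/2$ bits as a polynomial $P$ over $\mathbb F_q$ of degree less than $q/2$, and set

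$$\operatorname{Enc}(P)=\big(P(a),\,aP(a)\big)_{a\in\mathbb F_q}.$$

This word has $2\ell q=4m$ bits. It is computable in time polynomial in $q\le m$, even if the field is constructed by exhaustive search. The map is linear, so it suffices to bound the Hamming weight for $P\ne0$. At least $q/2$ points $a$ have $P(a)\ne0$. Their pairs $(P(a),aP(a))$ are distinct, because the ratio of the two entries recovers $a$. By the binary entropy bound for binomial sums, the number of $2\ell$-bit strings of weight at most $\ell/10$ is at most

$$2^{2\ell H(1/20)}\le q^{3/5}\le q/4,$$

where we used $H(1/20)<0.3$ and $q\ge32$. Hence at least $q/4$ pairs have weight above $\ell/10$. The total weight is at least $q\ell/40=m/20$. □

## B SAMPLING PRECISION

By (4), truncating $U$ to $p=b+O(\log n)$ binary places moves $X$ by at most $2^{-b-1}$. It then suffices to evaluate the sine, the cosine and the two bump values in (3) to $p$ bits. Only the bump needs comment. Within distance $1/(4p)$ of an integer we have $|\cot\pi t|\ge p$, so $\beta(t)\le2^{-p^2}$ and we return zero. Elsewhere $\cot^2\pi t\le2p^2$, and the usual power series for sine, cosine and the exponential give $p$ bits of $\beta(t)$ in time polynomial in $p$.
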